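# Foreseeing Mistakes: Online Classification with a Preview and Abstentions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the preview model of Livni and Singla, a random $p$-fraction of an adversarial sequence of length $T$ is revealed in advance. A class of VC dimension $d$ can then force $\Theta(d/p)$ mistakes, even without label noise. We ask whether the learner can tell, before it predicts, on which rounds these mistakes will occur.

For binary classes it can. If abstaining costs $\gamma\le 1/4$, the optimal regret on arbitrary labeled sequences is
$$\Theta\Big(\frac{\gamma d}{p}+\frac{d\log(eT/d)}{\log(1/\gamma)}\Big),$$
capped at $\gamma T$. On realizable sequences with polynomially small $p$ there is a sharp threshold: $(1+\varepsilon)d/p$ abstentions leave only $O(d/\varepsilon)$ mistakes, while $(1-\varepsilon)d/p$ abstentions can leave $\Omega(\varepsilon d/p)$. With infinitely many labels the answer can be negative, even at DS dimension one. We introduce the *anchored dimension* and show that its finiteness decides which case occurs.

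## 1 Introduction

A mistake bound says how often a learner errs, but not whether the errors come as a surprise. A learner that recognizes its doubtful rounds can pass them to a human or to a more expensive procedure. The standard way to measure this ability is to let the learner *abstain* at a price lower than that of a mistake [Cho70, LLW08, SZB10].

In adversarial online learning, abstention does not rescue statistically simple classes. Against thresholds, an adversary can run a binary search with fair random labels, so that every round is doubtful. Livni and Singla [LS26] showed that a *preview* removes this obstruction. An oblivious adversary fixes $T$ labeled examples, a uniformly random set of $pT$ of them is shown in advance, and the rest arrive in the adversary's order. For binary classes of VC dimension $d$, they determined the optimal regret to be $\Theta(\min\{T,\,d/p+\sqrt{dT}\})$. The term $d/p$ accounts for what the preview misses, and it is present even on realizable sequences.

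**Can the missed part be recognized?** A preview can miss something in two ways. It may miss the last $1/p$ steps of a binary search. The learner then errs on half of them, but it knows that it is guessing. It may also miss a single exceptional point that is repeated about $1/p$ times among many ordinary points. The learner then errs without warning, but only once, because it remembers the exception.

We ask whether one class can combine both difficulties, and so force about $1/p$ *separate* surprises. For example, let $d$ be constant and $p=T^{-1/2}$. Is it enough to abstain on about $\sqrt T$ rounds, or must the learner abstain on a constant fraction of the sequence to avoid $\Omega(\sqrt T)$ mistakes?

Let $\mathrm{Err}$ and $\mathrm{Abs}$ count the learner's mistakes and abstentions on the set $\mathsf{Real}$ of unrevealed rounds. As in [LS26], the comparator $h^\star$ is the best hypothesis on the whole sequence, and $L_{\mathsf{Real}}(h^\star)$ counts its mistakes on $\mathsf{Real}$. For a price $\gamma$, the regret is
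$$\mathrm{Reg}_\gamma=\mathbb E\big[\mathrm{Err}+\gamma\,\mathrm{Abs}-L_{\mathsf{Real}}(h^\star)\big].$$
Throughout, $0<\gamma\le1/4$ and $0<p\le1/2$.

### 1.1 Our Results

Our first result shows that in binary classification the whole $d/p$ term can be paid at the price of an abstention. It makes no assumption on the labels.

**Theorem 1.1 (Sharp binary bound).** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$, with $1\le d\le T$. There is a randomized learner that satisfies, on every labeled sequence,*
$$\mathrm{Reg}_\gamma\le C\min\Big\{\gamma T,\ \frac{\gamma d}{p}+\frac{d\ln(eT/d)}{\ln(1/\gamma)}\Big\},$$
*where $C$ is universal. Conversely, for each $d$ there is a class $\mathcal H_d$ of VC dimension $d$ on which this bound is optimal up to a universal constant, for all $T\ge d$, $p$ and $\gamma$.*

For comparison, one can run the abstaining forecaster of Neu and Zhivotovskiy [NZ20] on the predictors constructed in [LS26]. This gives $O(d/p+d\log(eT/d))$, whose first term does not decrease with $\gamma$. At $p=\gamma=T^{-1/2}$, that bound and the trivial bound $\gamma T$ are both at least of order $\sqrt T$. Theorem 1.1 gives $O(d)$.

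The second term in Theorem 1.1 is necessary even for a learner that knows all the features in advance. Hence, once $p\ge\gamma$, revealing the remaining features does not improve the worst-case rate.

Our second result identifies the number of doubtful rounds, including its leading constant.

**Theorem 1.2 (Threshold at $d/p$).** *Fix $d\ge1$ and $\beta,\varepsilon\in(0,1)$. Let $p=\Theta(T^{-\beta})$, let $T$ be large, and consider only realizable sequences.*

1. *Every binary class of VC dimension $d$ has a learner with $\mathbb E\,\mathrm{Abs}\le(1+\varepsilon)d/p$ and $\mathbb E\,\mathrm{Err}\le 8d/(\beta\varepsilon)$.*
2. *For $\mathcal H_d$, a learner with $\mathbb E\,\mathrm{Abs}\le(1-\varepsilon)d/p$ on all sequences has $\mathbb E\,\mathrm{Err}\ge(\varepsilon/2-o(1))\,d/p$ on some sequence.*

We next allow an arbitrary label space $\mathcal Y$. In the multiclass bound of [LS26], the DS dimension takes the place of $d$ in the term $d/p$. It turns out that a different parameter decides whether those mistakes can be foreseen.

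For $V\subseteq\mathcal H$, write $V[x\to y]=\{h\in V:h(x)=y\}$. We define recursively when $V$ *anchors* a sequence of labeled examples.

- $V$ anchors the empty sequence if $V\neq\emptyset$.
- $V$ anchors $(x,y)$ followed by a sequence $\sigma$ if $V[x\to y]$ anchors $\sigma$, and $V[x\to y']$ anchors $\sigma$ for some $y'\ne y$.

Thus every step permits a deviation from the listed label, and the later listed labels remain available after it. The *anchored dimension* $G$ of $\mathcal H$ is the supremum of the lengths of the sequences that $\mathcal H$ anchors.

**Theorem 1.3 (Multiclass dichotomy).** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have anchored dimension $G\geq 1$.*

1. *If $G<\infty$, there is a learner with $\mathrm{Reg}_\gamma=O\big((1+\gamma/p)\,G\log^2T\big)$ on every labeled sequence.*
2. *If $G=\infty$, every learner has $\mathrm{Reg}_\gamma\ge\frac18\min\{\gamma T,1/p\}$ on some realizable sequence. This case includes a class of DS dimension one.*

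At $p=\gamma=T^{-1/2}$, the optimal regret of every class is therefore either $O(\log^2T)$ or $\Theta(\sqrt T)$. In the second case, taking $\gamma=1/(pT)\le 1/4$ shows that even $T/16$ abstentions leave $1/(16p)$ mistakes. For binary classes $G$ equals the VC dimension, so Theorem 1.1 shows that part 1 is optimal in terms of $G$, up to logarithms and the cap $\gamma T$.

### 1.2 Our Techniques

The binary algorithm of [LS26] aggregates one-inclusion predictors, one of which differs from $h^\star$ on $O(d/p)$ rounds in expectation. That guarantee gives no warning of where the differences lie, so each is charged as a full mistake. No other predictor trained on the preview alone can supply the warning either (Remark 3.4). We therefore use experts that follow the online labels.

**Experts that keep a future set shattered.** An expert holds a version space $V$ and a set $A$ of *future* previewed points that $V$ shatters. It predicts the label of $x_t$ that keeps $A$ shattered. If both labels do, the expert is undecided. In that case $V$ shatters $A\cup\{t\}$, so there would have been an additional expert had $t$ been previewed.

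**Making previewed rounds pay.** We give each expert a weight proportional to $\lambda^{|A|}$, for a very large $\lambda$. When a previewed position $t$ passes, the experts whose sets contain $t$ expire. If $t$ would have been a doubtful round, this causes a steep drop in the total weight. We choose $\lambda$ so that one such drop pays for about $1/p$ abstentions. By symmetry, about a $p$-fraction of the doubtful rounds are previewed, so all of them are paid for. Since $|A|\le d$, the weighting adds at most $d\ln\lambda$ to the initial log-weight. This yields $\gamma d/p$ with no logarithmic loss.

**From binary to multiclass.** In the binary case, a noisy label is corrected by flipping it. With infinitely many labels, the comparator's label on such a round is unknown. Our multiclass experts instead update on a short list of rounds. We select the correct list using the *expected* log-count of anchored sets. This makes the list independent of the preview and preserves the symmetry argument.

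### 1.3 Discussion

Theorem 1.3 separates two abilities that coincide for binary classes: learning from a preview, and recognizing what the preview has missed.

Our algorithms enumerate shattered sets, and we make no claim of computational efficiency. They use the label of every round, including rounds on which they abstain. We do not determine the logarithmic factors in Theorem 1.3. We also do not treat the transition as $\gamma\to1/2$, where abstaining is no better than guessing and the binary problem becomes that of [LS26].

### 1.4 Further Related Work

Trade-offs between online mistakes and abstentions were studied for finite and Littlestone classes in [LLW08, SZB10, ZC16]. Neu and Zhivotovskiy [NZ20] obtained fast rates for the regret used here. Their bounds depend on the number of experts or on the Littlestone dimension. Our Lemmas 3.2 and 4.1 follow their method of bounding the loss of a randomized abstention rule by the mix loss of [Vov90].

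Shattering as a measure of uncertainty comes from active learning [Han12]. Goel, Hanneke, Moran and Shetty [GHMS23] used it to abstain on i.i.d. streams with adversarial injections, obtaining error $O(d^2\log T)$ when the marginal is known. Later work treats unknown marginals [EG26, YB26, BEGNY26] and agnostic labels [Mon26]. In that model, abstaining on an adversarial example is free. Here every example is adversarial and every abstention is charged.

Hanneke, Raman, Shaeiri and Subedi [HRSS24] used the number of shattered subsequences as a potential when all features are known in advance. Our potentials build on theirs, and anchoring is a restriction of their level-constrained shattering. Indexing experts by update times is due to [BPS09], and to [HMRST23] for infinite label spaces.

## 2 Model and Preliminaries

An oblivious adversary fixes $(x_1,y_1),\dots,(x_T,y_T)$. Let $L_I(h)=\sum_{t\in I}\mathbf 1\{h(x_t)\ne y_t\}$, and fix $h^\star\in\arg\min_{h\in\mathcal H}L_{[T]}(h)$ before the preview is drawn. Let $m=pT$ be a positive integer. The set $\mathsf{Preview}$ is a uniform $m$-subset of $[T]$, and the learner receives $(t,x_t,y_t)$ for each of its elements. The rounds in $\mathsf{Real}=[T]\setminus\mathsf{Preview}$ then arrive in order. In each, the learner sees $x_t$, outputs a label or abstains, and then sees $y_t$. Always abstaining gives $\mathrm{Reg}_\gamma\le\gamma T$.

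A binary class $V$ *shatters* $A\subseteq[T]$ if it realizes all $2^{|A|}$ patterns on $(x_u)_{u\in A}$. In particular, $V$ shatters $\emptyset$ exactly when $V\ne\emptyset$.

### 2.1 Holding out a set of random size

Our binary learner holds out part of the preview and treats the rest as ordinary rounds. The following lemma lets the held-out rounds pay for the others. For $\mu>0$ and $N\sim\mathrm{Poisson}(\mu)$, put $\xi(\mu)=\mathbb P\{N=m\mid N\le m\}$.

**Lemma 2.1.** *For each $B\subseteq[T]$ with $|B|\le m$, let $\mathcal A_B$ be a learner that receives the examples in $B$ in advance and plays all rounds outside $B$. Fix a sequence, and let $e_t(B)$ be the expected loss of $\mathcal A_B$ in round $t$ minus $\mathbf 1\{h^\star(x_t)\neq y_t\}$. Suppose that there are $R,c\ge0$ and numbers $\varphi_t(B)\in[0,1]$, depending on $B$ only through $B\setminus\{t\}$, such that for all $B$,*
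$$\sum_{t\notin B}e_t(B)\le R+c\sum_{t\notin B}\varphi_t(B)-\frac{cT}{\mu}\sum_{t\in B}\varphi_t(B).\tag{1}$$
*Then a preview learner, built from $\mu$ and the learners $\mathcal A_B$ alone, has $\mathrm{Reg}_\gamma\le R+cT\xi(\mu)$.*

*Proof.* Let $w_j=\mathbb P\{N=j\mid N\le m\}$ and $W=\sum_{j=0}^m w_j(T-j)\ge T-m$. Draw $j$ with probability $w_j(T-j)/W$, and let $B$ be a uniform $j$-subset of $\mathsf{Preview}$. Run $\mathcal A_B$, simulating the rounds in $\mathsf{Preview}\setminus B$ when their positions are reached.

Given $j$, the set $B$ is a uniform $j$-subset of $[T]$. Write $\mathbb E_j$ for expectation over such a set. Given $B$, the run of $\mathcal A_B$ does not depend on $\mathsf{Preview}$, and each $t\notin B$ lies in $\mathsf{Real}$ with probability $(T-m)/(T-j)$. Hence
$$\mathrm{Reg}_\gamma=\frac{T-m}{W}\sum_{j=0}^m w_j\,\mathbb E_j\sum_{t\notin B}e_t(B).\tag{2}$$

Set $F_j=\mathbb E_j\sum_{t\notin B}\varphi_t(B)$ and $F'_j=\mathbb E_j\sum_{t\in B}\varphi_t(B)$. For $j<m$, the bijection $(B,t)\mapsto(B\cup\{t\},t)$ gives $F_j=\frac{T-j}{j+1}F'_{j+1}$. Since $w_j/(j+1)=w_{j+1}/\mu$, we get
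$$w_jF_j\le\frac T\mu\, w_{j+1}F'_{j+1}.$$
By (1), the sum in (2) is therefore at most $R+cw_mF_m\le R+cT\xi(\mu)$. This bound is nonnegative, and $0<(T-m)/W\le1$. ∎

## 3 Binary Classification

We describe and analyze the algorithm in Section 3.1. Section 3.2 derives the upper bounds in Theorems 1.1 and 1.2, and Section 3.3 proves the lower bounds.

### 3.1 The ShatteredWeights Algorithm

Fix $\mu\in[m/2,m]$ and set
$$\delta=\frac{\gamma}{1-\gamma},\qquad \eta=\ln\frac1\delta,\qquad c=\gamma+\frac\delta\eta,\qquad \kappa=\frac{c\eta T}{\mu},\qquad \lambda=\frac{\kappa e^\kappa}{\gamma\eta}.$$
Since $\gamma\le1/4$, we have $\eta>1$, $\gamma\eta\le1$ and $\gamma\le c\le3\gamma$.

Fix the held-out set $B$. For a labeling $z\in\{0,1\}^{[t-1]\setminus B}$ of the past, let $V_z$ be the set of $h\in\mathcal H$ with $h(x_s)=z_s$ for all $s\in[t-1]\setminus B$. An *expert at time $t$* is a pair $(z,A)$ such that $A\subseteq B\cap\{t+1,\dots,T\}$ and $V_z$ shatters $A$. Its weight is
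$$\delta^{\,|\{s\,:\,z_s\ne y_s\}|}\,\lambda^{|A|}.\tag{3}$$

The expert *votes for $y$* if $y$ is the only label for which $V_z[x_t\to y]$ shatters $A$. It is *undecided* if both labels have this property. If neither does, it casts no vote and is not counted as undecided.

Let $v_t(0)$, $v_t(1)$ and $a_t$ be the fractions of the total weight held by experts that vote for $0$, vote for $1$, and are undecided. These fractions sum to at most one. Put
$$\varphi_t=\min\Big\{1,\frac{a_t}{\gamma\eta}\Big\}.$$
All these quantities are defined whether or not $t\in B$, and they depend on $B$ only through $B\setminus\{t\}$.

> **Algorithm 1: ShatteredWeights.** In each round $t\notin B$:
>
> 1. Compute $v_t(0)$, $v_t(1)$ and $a_t$.
> 2. Choose $\hat y_t\in\arg\max_y v_t(y)$, and let $b_t=v_t(1-\hat y_t)$.
> 3. Abstain with probability $\alpha_t=\min\Big\{1,\dfrac{(1-\delta)b_t+a_t}{\gamma\eta}\Big\}$. Otherwise predict $\hat y_t$.

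For $1\le t\le T+1$, let $Z_t$ be the total weight (3) of the pairs $(z,A)$ defined as above, but with $A\subseteq B\cap\{t,\dots,T\}$. Thus $Z_t$ also counts sets that contain $t$. It is positive, because the labels of any hypothesis together with $A=\emptyset$ form such a pair. Define
$$\rho_t(y)=v_t(y)+\delta\, v_t(1-y)+(1+\delta)a_t .$$

**Lemma 3.1 (Change in the potential).** *If $t\notin B$, then $Z_{t+1}=\rho_t(y_t)Z_t$. If $t\in B$, then $\ln(Z_t/Z_{t+1})\ge\kappa\varphi_t$.*

*Proof.* Suppose $t\notin B$. Then $Z_t$ is the total weight of the experts at time $t$. The pairs counted by $Z_{t+1}$ arise by taking an expert $(z,A)$ and appending to $z$ a label $y$ for which $V_z[x_t\to y]$ shatters $A$. Appending $y_t$ preserves the weight, and appending $1-y_t$ multiplies it by $\delta$. This gives the factor $\rho_t(y_t)$.

Suppose $t\in B$. Now $Z_{t+1}$ is the total weight of the experts at time $t$. The class $V_z$ shatters $A\cup\{t\}$ exactly when $(z,A)$ is an undecided expert, so $Z_t=(1+\lambda a_t)Z_{t+1}$. Using $a_t\ge\gamma\eta\varphi_t$, then concavity, and then $e^{-\kappa}\ge1-\kappa$,
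$$\ln(1+\lambda a_t)\ge\ln(1+\varphi_t\kappa e^\kappa)\ge\varphi_t\ln(1+\kappa e^\kappa)\ge\kappa\varphi_t.\qquad∎$$

**Lemma 3.2 (One round).** *In a round $t\notin B$, the expected loss of Algorithm 1 is at most $-\frac1\eta\ln\rho_t(y_t)+c\varphi_t$.*

*Proof.* We drop the subscript $t$ and consider three cases.

*Case 1: $y=\hat y$.* Since $v(\hat y)\le1-a-b$, we have $\rho(\hat y)\le1-(1-\delta)b+\delta a$. Hence $(1-\delta)b\le-\ln\rho(\hat y)+\delta a$. Also $a\le\varphi$, because $a\le 1$ and $\gamma\eta\le1$. The expected loss is
$$\gamma\alpha\le\frac{(1-\delta)b}{\eta}+\gamma\varphi\le-\frac{\ln\rho(\hat y)}{\eta}+\Big(\frac\delta\eta+\gamma\Big)\varphi.$$

*Case 2: $y\ne\hat y$ and $\alpha=1$.* The loss is again $\gamma\alpha$. The choice of $\hat y$ gives $\rho(y)\le\rho(\hat y)$, so the bound from Case 1 suffices.

*Case 3: $y\ne\hat y$ and $\alpha<1$.* Here
$$\rho(y)\le b+\delta(1-a-b)+(1+\delta)a=\delta+\gamma\eta\alpha=\delta\big(1+(1-\gamma)\eta\alpha\big).$$
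Thus $-\frac1\eta\ln\rho(y)\ge1-(1-\gamma)\alpha$, and the right side is exactly the expected loss. ∎

**Lemma 3.3 (Regret).** *For every $\mu\in[m/2,m]$ there is a preview learner with*
$$\mathrm{Reg}_\gamma\le\frac{c\,dT}{\mu}+\frac{d\ln(6eT/d)}{\eta}+cT\xi(\mu).$$

*Proof.* We have $\lambda m=(c/\gamma)(m/\mu)Te^\kappa$, so $d\le\lambda m\le6Te^\kappa$. Shattered sets have at most $d$ elements. Therefore
$$Z_1\le\sum_{i=0}^d\frac{(\lambda m)^i}{i!}\le\Big(\frac{e\lambda m}{d}\Big)^d\le e^{\kappa d}\Big(\frac{6eT}d\Big)^d.$$
The labels of $h^\star$, paired with $A=\emptyset$, show that $Z_{T+1}\ge\delta^{L_{[T]\setminus B}(h^\star)}$.

By Lemma 3.1 and telescoping,
$$-\sum_{t\notin B}\ln\rho_t(y_t)\le\ln\frac{Z_1}{Z_{T+1}}-\kappa\sum_{t\in B}\varphi_t\le \eta L_{[T]\setminus B}(h^\star)+\kappa d+d\ln\frac{6eT}{d}-\kappa\sum_{t\in B}\varphi_t .$$
Divide by $\eta$, apply Lemma 3.2, and use $\kappa/\eta=cT/\mu$. This gives (1) with $R=cdT/\mu+d\ln(6eT/d)/\eta$. Lemma 2.1 completes the proof. ∎

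### 3.2 Proof of the upper bounds in Theorems 1.1 and 1.2

For Theorem 1.1, take $\mu=m/2$. Chebyshev's inequality gives $\mathbb P\{N\ge m\}\le2/m$, and Markov's inequality gives $\mathbb P\{N\le m\}\ge1/2$. So $\xi(\mu)\le4/m$. Since $c\le3\gamma$ and $\eta\ge\frac12\ln(1/\gamma)$, Lemma 3.3 yields
$$\mathrm{Reg}_\gamma\le\frac{6\gamma(d+2)}p+\frac{2d\ln(6eT/d)}{\ln(1/\gamma)}.$$
If $\gamma T$ is smaller than this bound, the learner always abstains instead.

For Theorem 1.2, take $K=4/(\beta\varepsilon)$, $\gamma=Kp$ and $\mu=m/(1+\varepsilon/2)$. As $T\to\infty$, we have $\eta=(\beta+o(1))\ln T$ and $c=(1+o(1))\gamma$. By the Poisson Chernoff bound, $\xi(\mu)$ is exponentially small in $m=\Theta(T^{1-\beta})$, so $cT\xi(\mu)=o(1)$. On a realizable sequence, Lemma 3.3 gives
$$\mathbb E\,\mathrm{Err}+Kp\,\mathbb E\,\mathrm{Abs}\le(1+o(1))\Big(Kd\big(1+\tfrac\varepsilon2\big)+\frac d\beta\Big)\le(1+\varepsilon)Kd$$
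for large $T$. Both terms on the left are nonnegative, which gives the two bounds in part 1. ∎

### 3.3 Binary lower bounds

Let $\mathcal X=[d]\times\mathbb N\times(0,1]$, and let $\mathcal H_d$ consist of the functions
$$h(i,j,x)=\mathbf 1\{j=j_i,\ x\le\theta_i\},\qquad j_1,\dots,j_d\in\mathbb N,\quad\theta_1,\dots,\theta_d\in[0,1).$$
No two points with the same $i$ are shattered, and the parameters for different $i$ are chosen separately. So the VC dimension is $d$.

We use $d$ blocks of $\ell=\lfloor T/d\rfloor$ rounds, with block $i$ using points whose first coordinate is $i$. Unused rounds carry the example $((1,1,1),0)$, which every hypothesis labels correctly. Each construction draws a random sequence independently of the preview. A bound on the average regret then holds for some fixed sequence.

**The term $\gamma d/p$.** We use the binary-search construction of [Lit88, LS26]. In block $i$, present the points $(i,1,x)$, where $x$ is the midpoint of the interval of values of $\theta_i$ that are still consistent. Label them by independent fair bits. The sequence is realizable.

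Call a round *blind* if neither it nor any later round of its block is previewed. The label of a blind round is a fair bit given everything the learner has seen. If $Q$ is the number of blind rounds, then
$$\mathrm{Reg}_\gamma\ge\gamma\,\mathbb EQ\qquad\text{and}\qquad 2\,\mathbb E\,\mathrm{Err}+\mathbb E\,\mathrm{Abs}\ge\mathbb EQ.\tag{4}$$
The $r$-th round from the end of a block is blind with probability at least $1-pr$. Hence
$$\mathbb EQ\ge\frac d2\min\Big\{\ell,\Big\lfloor\frac1{2p}\Big\rfloor\Big\}\ge\frac18\min\Big\{T,\frac dp\Big\},$$
and the regret is at least $\frac18\min\{\gamma T,\gamma d/p\}$.

For Theorem 1.2, let $r_0=\lfloor(\ln T)/p\rfloor=o(T)$ and $p'=m/(T-r_0)=(1+o(1))p$. For $r\le r_0$, the $r$-th round from the end is blind with probability
$$\prod_{u=0}^{r-1}\Big(1-\frac m{T-u}\Big)\ge(1-p')^r.$$
Summing over $r\le r_0$ and over the blocks gives $\mathbb EQ\ge(1-o(1))d/p$. Part 2 of Theorem 1.2 now follows from (4).

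**The logarithmic term.** Choose an integer $1\le r\le\ell$ and let $n=\lfloor\ell/r\rfloor$. In block $i$, present each point $(i,j,1/2)$ with $j\in[n]$ exactly $r$ times. Label all these rounds by independent $\mathrm{Bernoulli}(\gamma)$ bits.

On each such real round, every action has expected loss at least $\gamma$, which is the expected loss of the zero hypothesis. In each block where some point receives $r$ ones, a hypothesis can save $r$ mistakes over the zero hypothesis. Since $\mathbb EL_{\mathsf{Real}}(h^\star)=(1-p)\mathbb EL_{[T]}(h^\star)$, we obtain
$$\mathrm{Reg}_\gamma\ge(1-p)\,dr\,\big(1-(1-\gamma^r)^n\big)\ge\frac{dr}4\min\{1,n\gamma^r\}.$$

- If $\ell\le\gamma^{-2}$, take $r=1$. The regret is at least $\frac18\min\{d,\gamma T\}$, and $\ln(eT/d)\le\ln(2e\ell)\le4\ln(1/\gamma)$.
- If $\ell>\gamma^{-2}$, take $r=\lfloor\ln\ell/(2\ln(1/\gamma))\rfloor\ge1$. Then $\gamma^r\ge\ell^{-1/2}$ and $n\ge\ell/(2r)\ge\sqrt\ell$. The regret is at least $dr/4$, and $r\ge\ln(eT/d)/(8\ln(1/\gamma))$.

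In both cases the regret is at least $\frac1{32}\min\{\gamma T,\ d\ln(eT/d)/\ln(1/\gamma)\}$. The features in this construction are deterministic, so revealing them would not help. Taking the better of the two constructions proves the lower bound in Theorem 1.1. ∎

**Remark 3.4 (The preview alone gives no warning).** Suppose the learner's action in round $t$ depends only on the preview, $t$ and $x_t$. Then its regret for $\mathcal H_d$ is $\Omega(\min\{\gamma T,d/p\})$, even on realizable sequences.

To see this, use the features of the last construction with $r=\min\{\ell,\lfloor1/(2p)\rfloor\}$. Independently in each block, with probability $1/2$ label everything $0$. Otherwise give label $1$ to all copies of one uniformly chosen point. With probability at least $1/2$, no copy of a given point is previewed. The preview is then the same whether its block is all zero or that point is the chosen one. So each copy of it costs at least $\frac12\min\{\gamma,1/n\}$. The total is at least $\frac14dnr\min\{\gamma,1/n\}=\Omega(\min\{\gamma T,d/p\})$.

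## 4 Multiclass Classification

We first relate the anchored dimension to known parameters. A *pseudo-cube* is a finite nonempty set $P\subseteq\mathcal Y^n$ in which every vector has, for each coordinate, a neighbor that differs from it in that coordinate only. The DS dimension [DS14] is the largest $n$ for which the traces of $\mathcal H$ on some $n$ points contain a pseudo-cube.

The DS dimension is at most $G$. Indeed, take $f\in P$ and a neighbor $f'$ in the first coordinate. Fixing that coordinate to $f_1$ or to $f'_1$ leaves a pseudo-cube containing $(f_2,\dots,f_n)$. By induction, $\mathcal H$ anchors $((x_i,f_i))_{i\le n}$.

In the other direction, an anchored sequence gives a level-constrained tree in the sense of [HRSS24], and its paths realize every pattern of agreement with the listed labels. So $G$ is at most both the level-constrained Littlestone dimension and the graph dimension. For binary classes, anchoring is the same as shattering.

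### 4.1 Aggregating Experts that Abstain

**Lemma 4.1.** *Let $\mathcal E$ be a finite set of experts, each of which outputs a label or abstains in every round. There is a learner whose expected loss is at most $\mathrm{Err}(e)+4\gamma\,\mathrm{Abs}(e)+\log_3|\mathcal E|$ for every $e\in\mathcal E$.*

*Proof.* Start with unit weights. Multiply an expert's weight by $1/3$ when it errs and by $1-8\gamma/3$ when it abstains. In a given round, let $\hat y$ be a label of maximum weight, and let $s$ be the fraction of weight on experts that do not output $\hat y$. Abstain with probability $\alpha=\min\{1,8s/(3\ln3)\}$, and otherwise predict $\hat y$.

Let $\rho(y)$ be the factor by which the total weight changes if the label is $y$. We claim that the expected loss is at most $-\log_3\rho(y)$. Both multipliers are at most $1-8\gamma/3$. Hence $\rho(y)\le\rho(\hat y)\le1-8\gamma s/3$, and so $-\log_3\rho(y)\ge\gamma\alpha$. This proves the claim when $y=\hat y$ or $\alpha=1$. In the remaining case $\rho(y)\le(1+2s)/3$, so
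$$-\log_3\rho(y)\ge1-\frac{2s}{\ln3}=1-\frac34\alpha\ge1-(1-\gamma)\alpha,$$
and the right side is the expected loss.

By convexity, $1-8\gamma/3\ge3^{-4\gamma}$. The final weight of $e$ is therefore at least $3^{-\mathrm{Err}(e)-4\gamma\mathrm{Abs}(e)}$. Summing the claim over the rounds proves the lemma. ∎

### 4.2 Proof of the Multiclass Upper Bound in Theorem 1.3

Set $k=\lceil6\ln T\rceil$, $q=p/(2k)$ and $\Lambda=G\ln(T+1)$. A *$q$-sample* is a random subset of $[T]$ that contains each index independently with probability $q$.

**Stage 1: extract independent samples.** Consider the following coupling. Draw independent $q$-samples $B_1,\dots,B_k$. If their union has at most $m$ elements, let $\mathsf{Preview}$ be a uniform $m$-set containing it. Otherwise declare failure, and let $\mathsf{Preview}$ be an independent uniform $m$-set.

By symmetry, $\mathsf{Preview}$ is uniform. The learner can therefore draw $(B_1,\dots,B_k)$ from the conditional law given its actual preview. On failure it always abstains. The size of the union is binomial with mean at most $m/2$, so failure has probability at most $2/m$ by Chebyshev's inequality. Failure thus contributes at most $2\gamma/p$ to the regret.

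**Stage 2: define the experts.** For $0\le t\le T$, let $n_t(V,B)$ count the sets $A\subseteq B\cap\{t+1,\dots,T\}$ whose labeled examples, in time order, are anchored by $V$. Any sequence anchored by a subclass of $V$ is anchored by $V$. For nonempty $V\subseteq\mathcal H$ we have $1\le n_t(V,B)\le(T+1)^G=e^\Lambda$.

Given $V$ and $t$, call a label $y$ *heavy* for $B$ if
$$n_t(V[x_t\to y],B)\ge\tfrac34\,n_t(V,B).$$
The sample $B$ *votes for $y$* if $y$ is its only heavy label.

There is one expert for each $U\subseteq[T]$ with $|U|\le40\Lambda$. It starts with $V_1=\mathcal H$ and processes all rounds in order, including the previewed ones.

- If $t\in U$, it abstains and sets $V_{t+1}=V_t[x_t\to y_t]$.
- If $t\notin U$, it computes the votes of $B_1,\dots,B_k$ using $V_t$. It predicts a label with more than $k/2$ votes if there is one, and abstains otherwise. It sets $V_{t+1}=V_t$.

There are at most $(T+1)^{40\Lambda}$ experts.

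**Stage 3: find a good expert.** Let $I=\{t:h^\star(x_t)=y_t\}$. For nonempty $V$, let $\Phi_t(V)=\mathbb E\ln n_t(V,B)$, where $B$ is a $q$-sample. Define $U^\star$ and its version spaces $V_t$ recursively: put $t$ in $U^\star$ exactly when
$$t\in I\quad\text{and}\quad\Phi_t(V_t)-\Phi_t(V_t[x_t\to y_t])>\tfrac1{40}.$$
Every $V_t$ contains $h^\star$. The set $U^\star$ and the classes $V_t$ depend only on the labeled sequence, and not on the samples. Telescoping gives
$$\sum_{t=1}^T\big[\Phi_{t-1}(V_t)-\Phi_t(V_t)\big]+\sum_{t=1}^T\big[\Phi_t(V_t)-\Phi_t(V_{t+1})\big]\le\Lambda,\tag{5}$$
and every summand is nonnegative. The second sum shows that $|U^\star|\le40\Lambda$, so $U^\star$ indexes one of our experts.

We first bound its mistakes on $I$. Fix $t\in I\setminus U^\star$. The random variable $\ln\big(n_t(V_t,B)/n_t(V_t[x_t\to y_t],B)\big)$ is nonnegative and has mean at most $1/40$. By Markov's inequality,
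$$\mathbb P\{y_t\text{ is not heavy}\}\le\frac{1}{40\ln(4/3)}<\frac1{10}.$$
A sample can vote for a wrong label only on this event. By Hoeffding's inequality, the expert errs in round $t$ with probability at most $e^{-2(0.4)^2k}\le1/T$. So it makes at most one mistake on $I$ in expectation.

We next bound its abstentions on $I$. Let $\pi_t$ be the probability that $y_t$ and some label $y'\neq y_t$ are both heavy. On this event, at least half of the sets counted by $n_t(V_t,B)$ are anchored by both $V_t[x_t\to y_t]$ and $V_t[x_t\to y']$. For each such set $A$, the class $V_t$ anchors $\{t\}\cup A$. If in addition $t\in B$, it follows that $n_{t-1}(V_t,B)\ge\frac32n_t(V_t,B)$. Heaviness depends only on the elements of $B$ after $t$, so it is independent of whether $t\in B$. Therefore
$$\Phi_{t-1}(V_t)-\Phi_t(V_t)\ge q\,\pi_t\ln\tfrac32 .$$

By (5), at most $25\Lambda/q$ rounds have $\pi_t>1/10$. In every other round of $I\setminus U^\star$, each sample votes for $y_t$ with probability at least $4/5$. The expert then fails to predict $y_t$ with probability at most $e^{-2(0.3)^2k}\le1/T$. Its expected number of abstentions on $I$ is thus at most $40\Lambda+25\Lambda/q+1$.

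**Stage 4: aggregate online.** When Stage 1 succeeds, run Lemma 4.1 on the real rounds. In a round outside $I$, the lemma charges the good expert at most $\max\{1,4\gamma\}=1$, which equals the loss of $h^\star$. Its counts of mistakes and abstentions on $I$ are nonnegative, so restricting them to real rounds and to the success event can only lower their expectations. Hence
$$\mathrm{Reg}_\gamma\le40\Lambda\ln(T+1)+1+4\gamma\Big(40\Lambda+\frac{25\Lambda}q+1\Big)+\frac{2\gamma}p=O\Big(\Big(1+\frac\gamma p\Big)G\log^2T\Big).\qquad∎$$

### 4.3 Multiclass lower bound in Theorem 1.3

Suppose $G=\infty$. Prefixes of anchored sequences are anchored, so $\mathcal H$ anchors some sequence $(x_1,f_1),\dots,(x_T,f_T)$. Let $\nu=\min\{\gamma,1/(2m)\}$ and $V_1=\mathcal H$.

We generate labels while maintaining that $V_t$ anchors the suffix starting at $t$. Fix a label $f'_t\ne f_t$ for which $V_t[x_t\to f'_t]$ anchors the next suffix. Using a fresh coin, set $y_t=f'_t$ with probability $\nu$, and call this a *deviation*. Otherwise set $y_t=f_t$. In both cases $V_{t+1}=V_t[x_t\to y_t]$ anchors the next suffix. In particular $V_{T+1}\neq\emptyset$, so the sequence is realizable.

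Fix the previewed positions. With probability at least $1-m\nu\ge1/2$, none of them deviates. Conditioned on this event, the preview is deterministic and the real rounds still deviate independently with probability $\nu$. Every action then has expected loss at least $\min\{\gamma,\nu,1-\nu\}=\nu$. Thus
$$\mathrm{Reg}_\gamma\ge\frac{\nu(T-m)}2\ge\frac18\min\Big\{\gamma T,\frac1p\Big\}.$$

It remains to give a class with $G=\infty$ and DS dimension one. We use a variant of the Cantor class [DS14] in which a label reveals only the past. For each finite $E\subseteq\mathbb N$, define a function on $\mathbb N$ by
$$h_E(x)=\begin{cases}E\cap[x],&x\in E,\\ *,&x\notin E.\end{cases}$$
After $E\cap[t-1]$ is fixed, both $t\in E$ and $t\notin E$ remain possible. So the class anchors $(1,*),\dots,(n,*)$ for every $n$.

Suppose its traces contained a pseudo-cube on two or more points, and let $x$ be the largest of these points. A trace and its neighbor at $x$ cannot both have label $*$ there. Hence some trace has a label of the form $E\cap[x]$ at $x$. That label determines the labels at all the other points, so this trace has no neighbor in any other coordinate, a contradiction. A single point does take two labels, so the DS dimension is exactly one. ∎
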